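# A SHORT CONVERGENCE PROOF FOR THE SECANT PIYAVSKII METHOD WITH A KNOWN HÖLDER CONSTANT, ON INTERVALS AND ALONG α-DENSE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Sahnoune, Guettal and Rahal for the algorithms MSPA and RT-MSPA with a known Hölder constant. The error at each new trial point is bounded by a power of its distance to the earlier ones, and univariate convergence follows by counting. The multivariate algorithm stops with accuracy ε under the curve density and the stopping tolerance used in the original proof. These differ from the values in the original algorithm listing, and we show that the listed values cannot be retained.

**MSC.** 90C26, 65K05.

**Keywords.** Global optimization, Hölder condition, Piyavskii's method, secants, α-dense curves.

## 1. INTRODUCTION

We are concerned with computing

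$$g^*=\min_{x\in D}g(x),\qquad D=[a_1,b_1]\times\cdots\times[a_n,b_n],\quad a_i<b_i, \tag{1}$$

when numbers $h_g>0$ and $\beta>1$ are given such that, in the Euclidean norm,

$$|g(x)-g(y)|\le h_g\|x-y\|^{1/\beta},\qquad x,y\in D. \tag{2}$$

For Lipschitz functions, the method of Piyavskii [7] and Shubert [9] places each trial point at the minimum of a sub-estimator built from the previous trials. Gourdin, Jaumard and Ellaia [3] carried it over to Hölder functions, where locating this minimum requires solving a nonlinear equation. Lera and Sergeyev [4] gave algorithms that avoid the equation. Sahnoune, Guettal and Rahal [8] avoid it by intersecting two secants (MSPA), and treat $n\ge2$ by running MSPA along an α-dense curve [5, 10] (RT-MSPA).

The convergence results are Theorems 3 and 9 of [8], and we know of no proofs other than the ones given there. The first proof takes an interior limit point, quotes bilateral convergence from [4], argues that the enclosing intervals shrink, and passes to the limit in their lower bounds. The second also places a minimizer in the final interval and quotes the density of the curve from [10].

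Our aim is to prove both theorems without these steps. We show that the points of MSPA, for a function $f$ with Hölder constant $h_f$, satisfy

$$f(x_k)-\min f\le 3h_f\min_{j<k}|x_k-x_j|^{1/\beta},\qquad k\ge3. \tag{3}$$

Convergence follows because a bounded interval has room for only finitely many well-separated points.

Separation arguments are known for the Lipschitz Piyavskii–Shubert algorithm; see Bouttier, Cesari, Ducoffe and Gerchinovitz [1, Section 3.1] and Ozaki and Liu [6]. The closest precedent for (3) is due to Gokcesu and Gokcesu [2], who bound the error by $2L$ times the distance to the nearest earlier point, $L$ being the Lipschitz constant. These estimates rely on the trial point minimizing the sub-estimator, which the secant point in general does not do. The step we add is the left inequality of Proposition 1. No outside result is used in the proofs.

Section 2 treats MSPA and Section 3 treats RT-MSPA. Section 4 compares the statements with those of [8] and is not needed for the proofs. Section 5 is a brief conclusion.

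## 2. THE UNIVARIATE HÖLDER PROBLEM

Let $a<b$, $h_f>0$ and $\beta>1$, and put $\omega(s)=h_fs^{1/\beta}$. Suppose that

$$|f(x)-f(y)|\le\omega(|x-y|),\qquad x,y\in[a,b], \tag{4}$$

and write $f^*=\min_{[a,b]}f$.

**2.1. Support functions.** On a subinterval $[u,v]$ with $u<v$, set

$$U(x)=f(u)-\omega(x-u),\qquad V(x)=f(v)-\omega(v-x).$$

The function $U$ is strictly decreasing and $V$ is strictly increasing. By (4), neither exceeds $f$.

**2.2. The secant point.** We recall the construction of [8]. Put

$$\theta=\tfrac12\big(f(u)+f(v)-\omega(v-u)\big),\qquad A=f(u)-\theta,\qquad B=f(v)-\theta.$$

Then $A+B=\omega(v-u)$, and $A,B\ge0$ by (4). Since $A^\beta+B^\beta\le(A+B)^\beta$, the points

$$\mu=u+(A/h_f)^\beta,\qquad \vartheta=v-(B/h_f)^\beta$$

satisfy $u\le\mu\le\vartheta\le v$. Also $U(\mu)=V(\vartheta)=\theta$.

If $\mu<\vartheta$, the secant of $U$ over $[\mu,\vartheta]$ falls from the level $\theta$ and the secant of $V$ rises to it. They therefore cross at a single point $z\in[\mu,\vartheta]$. This is the point given by [8, formula (9)]; by symmetry it is the midpoint when $f(u)=f(v)$. If $\mu=\vartheta$, that formula contains $0/0$, and we take its limiting value $z=\mu$.

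All we need about $z$ is that $\mu\le z\le\vartheta$, that is,

$$A\le\omega(z-u),\qquad B\le\omega(v-z). \tag{5}$$

The interval $[u,v]$ is assigned the value $\mathbf M=\min\{U(z),V(z)\}$.

**Proposition 1.** *For each endpoint $w\in\{u,v\}$,*

$$f(w)-2\omega(|z-w|)\le\mathbf M\le\min_{[u,v]}f.$$

*Proof.* We have $f\ge U\ge U(z)$ on $[u,z]$ and $f\ge V\ge V(z)$ on $[z,v]$, which gives the right inequality. For the left one, take $w=u$ by symmetry. Then $U(z)=f(u)-\omega(z-u)$, and by (5),

$$V(z)\ge V(u)=f(u)-2A\ge f(u)-2\omega(z-u).\qquad\square$$

> **Algorithm 1 (MSPA).** Set $x_1=a$ and $x_2=b$. For $k=2,3,\dots$, the points $x_1,\dots,x_k$ cut $[a,b]$ into intervals of positive length. Select one with the least $\mathbf M$, breaking ties arbitrarily, and let $x_{k+1}$ be its point $z$.

Points are numbered in order of generation. As in [8, Theorem 3], we consider the infinite sequence, with no stopping test. One of the intervals always contains a global minimizer, so Proposition 1 gives

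$$\mathbf M\le f^*\quad\text{for every selected interval.} \tag{6}$$

**2.3. Convergence of MSPA.**

**Theorem 2.** *If $f$ satisfies (4), the points of MSPA satisfy*

$$\lim_{k\to\infty}f(x_k)=f^*.$$

*More precisely, for each $\eta>0$, at most $(b-a)(3h_f/\eta)^\beta$ indices $k\ge3$ have $f(x_k)>f^*+\eta$.*

*Proof.* Let $x_k=z$ come from the selected interval $[u,v]$, and let $w$ be an endpoint nearest to $z$. By (4), Proposition 1 and (6),

$$f(z)\le f(w)+\omega(|z-w|)\le\mathbf M+3\omega(|z-w|)\le f^*+3\omega(|z-w|).$$

No earlier point lies in $(u,v)$, so this is (3). Hence a point $x_k$, $k\ge3$, with $f(x_k)>f^*+\eta$ is farther than $\delta=(\eta/(3h_f))^\beta$ from every earlier point, including $a$. There is room in $[a,b]$ for at most $(b-a)/\delta$ such points. $\square$

By continuity, every limit point of $(x_k)$ is a global minimizer. In particular, $x_k\to x^*$ when the minimizer $x^*$ is unique.

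## 3. THE MULTIVARIATE HÖLDER PROBLEM

We return to (1) and (2), with $n\ge2$, and write $\ell_i=b_i-a_i$.

**3.1. Reduction to one variable.** For $\alpha>0$, put $\alpha_1=1$ and $\alpha_{i+1}=\pi\ell_i\alpha_i/\alpha$. The curve used in [8] is $C_\alpha=(c_1,\dots,c_n)$, where

$$c_i(t)=\frac{a_i+b_i}{2}-\frac{\ell_i}{2}\cos(\alpha_it).$$

It is called *$r$-dense* if every point of $D$ is within distance $r$ of $C_\alpha([0,\pi])$. Set

$$f=g\circ C_\alpha\ \text{ on }[0,\pi],\qquad L_\alpha=\frac12\Big(\sum_{i=1}^n\ell_i^2\alpha_i^2\Big)^{1/2},\qquad H_f=h_gL_\alpha^{1/\beta}.$$

The following facts are essentially known ([10] and [8, Section 3.1]). We prove them for completeness, noting that the inequality in (ii) is strict.

**Proposition 3.**

(i) *If $\alpha\le\pi\min_{i<n}\ell_i$, then $C_\alpha$ is $\sqrt{n-1}\,\alpha$-dense.*

(ii) *For every $\alpha>0$ and all distinct $s,t\in[0,\pi]$, we have $|f(s)-f(t)|<H_f|s-t|^{1/\beta}$.*

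*Proof.* (i) Fix $y\in D$ and start with $I_1=[-\pi,\pi]$. Given a closed interval $I_i$ of length $2\pi/\alpha_i$, a full period of $c_i$, choose $s_i\in I_i$ with $c_i(s_i)=y_i$. If $i<n$, then $\alpha_{i+1}\ge\alpha_i$, so we can choose a closed interval $I_{i+1}\subseteq I_i$ of length $2\pi/\alpha_{i+1}$ containing $s_i$.

Now $c_n(s_n)=y_n$. For $i<n$, both $s_i$ and $s_n$ lie in $I_{i+1}$, so

$$|c_i(s_n)-y_i|\le\frac{\ell_i\alpha_i}{2}\cdot\frac{2\pi}{\alpha_{i+1}}=\alpha.$$

As $C_\alpha$ is even, $\|C_\alpha(|s_n|)-y\|\le\sqrt{n-1}\,\alpha$.

(ii) We have $|c_i'(t)|\le\ell_i\alpha_i/2$ on $[0,\pi]$, strictly so for $i=1$ and $t\ne\pi/2$. Integration gives $\|C_\alpha(s)-C_\alpha(t)\|<L_\alpha|s-t|$. Apply (2). $\square$

**3.2. The mixed method.**

> **Algorithm 2 (RT-MSPA).** Given $\alpha>0$ and a tolerance $\tau>0$, run Algorithm 1 for $f$ on $[0,\pi]$ with $h_f=H_f$, producing $t_1,t_2,\dots$. Stop when the selected interval has length at most $\tau$, and return the least computed value $f_{opt}$ of $f$.

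**3.3. Convergence of RT-MSPA.**

**Theorem 4.** *Let $g$ satisfy (2), let $\varepsilon>0$, and let $C_\alpha$ be $(\varepsilon/(2h_g))^\beta$-dense. By Proposition 3, this density holds whenever*

$$\alpha\le\min\Big\{\frac1{\sqrt{n-1}}\Big(\frac{\varepsilon}{2h_g}\Big)^\beta,\ \pi\ell_1,\dots,\pi\ell_{n-1}\Big\}.$$

(i) *Without the stopping test, $f(t_k)$ converges to a limit in $[g^*,g^*+\varepsilon/2]$.*

(ii) *With the test, RT-MSPA stops after finitely many steps for every $\tau>0$. If $\tau\le(\varepsilon/(2H_f))^\beta$, then $0\le f_{opt}-g^*\le\varepsilon$.*

*Proof.* (i) The curve lies in $D$ and passes within $(\varepsilon/(2h_g))^\beta$ of a minimizer of $g$. By (2),

$$g^*\le f^*\le g^*+\varepsilon/2. \tag{7}$$

Theorem 2 applies by Proposition 3(ii), and gives $f(t_k)\to f^*$.

(ii) By Proposition 3(ii), $A$ and $B$ are positive continuous functions of $(u,v)$ on the compact set $\{(u,v)\in[0,\pi]^2:v-u\ge\tau\}$. They thus have a common lower bound $\kappa>0$ there. By (5), each point added before stopping is at distance at least $(\kappa/H_f)^\beta$ from all earlier points. Hence the algorithm stops.

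For the last selected interval $[u,v]$, (6) and the definition of $\mathbf M$ give

$$f^*\ge\mathbf M\ge\min\{f(u),f(v)\}-\omega(v-u)\ge f_{opt}-H_f\tau^{1/\beta}.$$

If $\tau\le(\varepsilon/(2H_f))^\beta$, then $f^*\le f_{opt}\le f^*+\varepsilon/2$, and (7) finishes the proof. $\square$

## 4. DISCUSSION AND REMARKS

**4.1. The statements.** Theorem 2 contains [8, Theorem 3], where convergence to $x^*$ is spelled out as $f(x_k)\to f(x^*)$. Minimizers may be multiple or lie on the boundary, and $h_f$ may be the smallest Hölder constant of $f$.

Theorem 4 gives [8, Theorem 9], both for the limit and for the returned value. The density $(\varepsilon/(2h_g))^\beta$ and the final interval length $(\varepsilon/(2H_f))^\beta$ are exactly those used in the proof in [8]. The listing [8, Algorithm 2] prints $\alpha=(\varepsilon/(2H_f))^\beta$ and $\tau=\varepsilon$ instead. The next two remarks explain why we follow the proof.

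**4.2. The parameters.**

**Remark 5.** Since $H_f$ depends on $\alpha$, the listed choice of $\alpha$ is the equation $\alpha L_\alpha=(\varepsilon/(2h_g))^\beta$. It has no solution for small $\varepsilon$, because

$$\alpha L_\alpha\ge\tfrac12\alpha\ell_2\alpha_2=\tfrac\pi2\ell_1\ell_2.$$

Some restriction like the one in Proposition 3(i) is also necessary, although [8, Corollary 6] states none. Take $n=2$, $\ell_2=1$ and $\alpha=1/2$, and let $\ell_1\to0$. Then $\alpha_2\to0$, so $c_2\to a_2$ uniformly on $[0,\pi]$ and the curve ceases to be $\alpha$-dense.

**Remark 6.** The tolerance $\tau=\varepsilon$ does not guarantee accuracy $\varepsilon$, whatever $\alpha$ is chosen. To see this, we use the standard device of hiding a well between the trial points (compare the lower bound in [6]).

Let $D=[0,1]^2$, $h_g=1$ and $\tau=\varepsilon=10^{-2}$, and run the algorithm on the zero function. Each step bisects an interval longer than $\varepsilon$, so there are at most $1+2\pi/\varepsilon$ trial points. The closed discs of radius $\varepsilon$ about the points $C_\alpha(t_k)$ have total area less than $1$, and therefore miss some $y\in D$. The function

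$$g(x)=\min\{0,\ \|x-y\|^{1/\beta}-\varepsilon^{1/\beta}\}$$

satisfies (2) with $h_g=1$ and vanishes at every $C_\alpha(t_k)$. With the same tie-breaking, the algorithm makes the same trials on $g$ and returns $0$. Its error is $\varepsilon^{1/\beta}>\varepsilon$.

**Remark 7.** The listing in [8] assigns $t_\rho=z_\rho$ just before the stopping test. If this is read as overwriting the right endpoint, the test becomes $z-u\le\tau$. That version stops no later than Algorithm 2, and Proposition 1 with (6) gives $f_{opt}\le f(u)\le f^*+2\omega(\tau)$. It therefore has accuracy $\varepsilon$, under the density assumption of Theorem 4, when $\tau\le(\varepsilon/(4H_f))^\beta$. Remark 6 applies to it unchanged.

## 5. CONCLUSION

The convergence of MSPA reduces to Proposition 1 and a count of separated points, which also bounds the number of inaccurate trials. The same two ingredients give termination and accuracy $\varepsilon$ for RT-MSPA with the parameters of Theorem 4. The explicit secant formula is never used, so the proofs cover any rule that chooses $z$ in $[\mu,\vartheta]$. Like the two theorems of [8], these results require a valid Hölder constant. We make no claim about the variants that estimate it during the run.
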